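\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vm}{\mathbf{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Joint Identification and Sensing with Noisy Feedback: The Tradeoff Between Rate, Average Distortion and Type II Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
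\maketitle

\begin{abstract}
When an identification message triggers an action, a false acceptance can be far more costly than a miss. We study joint identification and sensing when the false-acceptance probability must decay exponentially and the miss probability need only vanish. The channel has finite alphabets, i.i.d.\ states and noisy strictly causal feedback, and the expected sensing distortion is constrained on average over the block. For deterministic and for randomized encoders, we give a single-letter formula for the largest identification rate at every feasible distortion and every exponent, except at the one threshold exponent above which the rate is zero. At exponent zero the result extends to per-symbol distortion constraints and determines the capacity--distortion functions studied by Zhao, Boche and Deppe. The converse extracts from an arbitrary output distribution components of subexponential description length, using a Langevin diffusion with a smoothed potential.
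\end{abstract}

\section{Introduction}

In Shannon's transmission problem \cite{shannon} the receiver reconstructs a message. In the identification (ID) problem of Ahlswede and Dueck \cite{AD1} it only tests whether one message of its choice was sent, and the number $N$ of messages can be doubly exponential in the blocklength $n$. This suits task-oriented systems in which a message activates one of many devices. Every device that was not addressed then runs the risk of a false acceptance, or Type II error. It is therefore natural to require that this error be at most $e^{-nE}$, and to ask how much of the rate $R=\frac1n\log\log N$ is lost. Without feedback, the exponent bounds of \cite{AD1} lead to the line $R+2E=C$, where $C$ is the Shannon capacity. Explicit codes with positive exponents are discussed in \cite{YU}.

Feedback helps identification by producing common randomness. The capacities with noiseless feedback were found in \cite{AD2}, and second-order rates were recently studied in \cite{MDJ}. For noisy feedback, Ahlswede and Zhang \cite{AZ} proved lower and upper bounds that do not meet in general. The capacity is still listed as unknown in \cite{MDJ}.

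The sender can also use feedback to estimate the channel state \cite{KCK}. Joint identification and sensing (JIDAS) was treated with noiseless feedback in \cite{LZDB,GMFJD}. The work closest to ours is that of Zhao, Boche and Deppe \cite{ZBD}, who consider noisy feedback. For randomized encoders they bound the capacity--distortion function from below by a constrained maximum of $I(X,U;Y)$ and from above by the maximum of $I(X,Z;Y)$. They also state bounds for deterministic encoders. These results concern $E=0$. For $E>0$ we know of no earlier tight converse for general discrete channels with feedback, even if the feedback is noiseless.

Our contributions, all for finite alphabets, i.i.d.\ states and vanishing Type I error, are the following.
\begin{enumerate}
\item We determine the optimal deterministic and randomized rates as functions of the average distortion $D$ and the Type II exponent $E$, for all $E$ other than one threshold $G(D)$.
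\item At the endpoint $E=0$ we also treat the per-symbol constraint, which replaces both pairs of bounds in \cite{ZBD} by equalities.
\item We prove a decomposition lemma for output distributions (Lemma~\ref{lem:comp}). It describes an exponentially small part of a distribution at a proportionally small cost, which is what a converse for $E>0$ needs.
\end{enumerate}

\emph{Organization:} The model and the theorems are in Section~\ref{sec:model}, the codes in Section~\ref{sec:ach}, and the converse in Section~\ref{sec:conv}. An example and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\emph{Notation:} Logarithms are natural, except in Section~\ref{sec:ex}, and $[N]=\{1,\dots,N\}$. Relative entropy is $\KL(\cdot\|\cdot)$; between conditional laws it is averaged under the first law. Inequalities between measures are pointwise. A measure $\xi$ has total mass $|\xi|$ and $B$-marginal $\xi_B$.

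\section{System Model and Main Results}\label{sec:model}

The memoryless channel $W(y,z|x,s)$ has input $X_t$, output $Y_t$, feedback $Z_t$ and i.i.d.\ state $S_t\sim P_S$. All alphabets are finite. We do not need $Z_t$ to be a degraded version of $Y_t$. Factor the averaged channel as
\[
\hat W(y,z|x)=\sum_sP_S(s)W(y,z|x,s)=\hat W(z|x)\,V(y|x,z).
\]
The sender observes $A_t=(X_t,Z_t)$, which lies in $\cA=\{(x,z):\hat W(z|x)>0\}$. A \emph{strategy} is a sequence of kernels $p_t(x_t|a^{t-1})$. We identify it with its law
\[
P(a^n,y^n)=\prod_{t=1}^np_t(x_t|a^{t-1})\,\hat W(z_t|x_t)\,V(y_t|a_t).
\]
It is \emph{deterministic} if all the $p_t(\cdot|a^{t-1})$ are point masses. Deterministic strategies are the feedback encoding functions of \cite{ZBD}, and general strategies are their mixtures.

Given $A_t$, the state $S_t$ is independent of the sender's other observations. For a distortion function $d\ge0$, the best estimator is therefore symbolwise \cite{KCK}. Its expected distortion at time $t$ is $\Ex\, d^\star(X_t)$, where
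\[
d^\star(x)=\min_{h:\cZ\to\mathcal S}\Ex[d(S,h(Z))\mid X=x].
\]
Let $x_0$ minimize $d^\star$, put $D_0=d^\star(x_0)$, and assume $D\ge D_0$ throughout. Let $\cP_D=\{P_X:\Ex\, d^\star(X)\le D\}$ and $\cX_D=\{x:d^\star(x)\le D\}$.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2,D)$ randomized identification feedback (RIF) code consists of strategies $P_i$ and sets $\cD_i\subset\cY^n$, $i\in[N]$, such that $P_i(Y^n\notin\cD_i)\le\lambda_1$, $P_i(Y^n\in\cD_j)\le\lambda_2$ for $j\ne i$, and
\begin{equation}\label{eq:dist}
\frac1n\sum_{t=1}^n\Ex_{P_i}d^\star(X_t)\le D\qquad\text{for every }i.
\end{equation}
It is a deterministic (DIF) code if all $P_i$ are deterministic.
\end{definition}

For either kind of code, let $N(n,\lambda_1,\lambda_2,D)$ be the largest possible $N$. For $E\ge0$ define
\[
C(D,E)=\inf_{0<\lambda<1/2}\ \liminf_{n\to\infty}\frac1n\log\log\max\{3,N(n,\lambda,\lambda e^{-nE},D)\}.
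\]
In the definitions of $K$ and $G$ below, the maxima run over $P_X\in\cP_D$ and $P_{U|XZ}$ with $|\mathcal U|\le|\cX||\cZ|+1$. The joint law is $P_X\hat WP_{U|XZ}$, and
\[
\Delta=I(X;Y)-I(U;Z|X,Y)=I(X,U;Y)-I(U;Z|X).
\]

\begin{theorem}\label{thm:dif}
For DIF codes, put
\[
K(D)=\max\{I(U;Z|X):\Delta\ge0\},\qquad G(D)=\max\min\{\Delta,\ I(U;Z|X)\}.
\]
If $0\le E<G(D)$, then
\begin{equation}\label{eq:main}
C(D,E)=\max\bigl\{\alpha K(D_1):\ (1-\alpha)G(D_2)\ge E,\ \ \alpha D_1+(1-\alpha)D_2\le D\bigr\},
\end{equation}
where $\alpha\in[0,1]$ and $D_1,D_2\ge D_0$. If $E>G(D)$ or $G(D)=0$, then $C(D,E)=0$.
\end{theorem}

\begin{theorem}\label{thm:rif}
For RIF codes, the conclusions of Theorem~\ref{thm:dif} hold with
\[
K(D)=\max\{I(X,U;Y):\Delta\ge0\},\qquad G(D)=\max\min\{\Delta,\ \tfrac12I(X,U;Y)\}.
\]
\end{theorem}

\begin{theorem}\label{thm:ps}
Let $E=0$, and replace \eqref{eq:dist} by the per-symbol constraint $\Ex_{P_i}d^\star(X_t)\le D$ for all $i$ and $t$. For both kinds of code, the capacity is $K(D)$ if $G(D)>0$ and zero otherwise, with one exception: the DIF capacity is zero if $H(Z|X=x)=0$ for all $x\in\cX_D$.
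\end{theorem}

\begin{remark}
If $D\ge\max_xd^\star(x)$, then \eqref{eq:main} is the line $R/K+E/G=1$. Without feedback, Theorem~\ref{thm:rif} gives $R+2E=\max_{\cP_D}I(X;Y)$. With noiseless feedback, $U=Z$ is optimal. Then $K=\max H(Y|X)$ and $G=\max\min\{I(X;Y),H(Y|X)\}$ for DIF codes, while $K=\max H(Y)$ and $G=\max\min\{I(X;Y),\frac12H(Y)\}$ for RIF codes.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:ps}, the randomized lower bound of \cite{AZ,ZBD} is tight when $G(D)>0$. The deterministic maximum is over $\cP_D$ rather than $\cX_D$, because a constraint in expectation lets the encoder use other letters at random times determined by the feedback. Also, the upper bound $\max_{x\in\cX_D}I(Y;Z|X=x)$ stated in \cite[Theorem~1]{ZBD} does not hold in general. If $Y=X$ is binary and $Z$ is $Y$ flipped with probability $q\in(0,\frac12)$, that bound is zero. Without an active distortion constraint, however, $U=Z$ achieves the binary entropy of $q$.
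\end{remark}

The following notion lets us treat both kinds of code together. From now on one kind is fixed, and all strategies are of that kind.

\begin{definition}
A real triple $(k,g,d)$ is a \emph{mode} if, for some $P_X$ and some $P_{U|XZ}$ with finite $\mathcal U$,
\[
k\ge I(U;Z|X),\qquad k+g\le I(X,U;Y),\qquad d\ge\Ex\, d^\star(X).
\]
In the DIF case the first inequality must be an equality. Put $\cC=\{\alpha(1,k,g,d):\alpha\ge0,\ (k,g,d)\text{ a mode}\}$.
\end{definition}

We think of $k$ as the rate of a shared key and of $g$ as the rate left over for a hash value, or tag. Note that $g$ may be negative. The support lemma \cite{EK}, applied to $P_{XZ}$, $H(Z|X,U)$ and $H(Y|X,U)$, gives the bound on $|\mathcal U|$, so the set of modes is closed. Adjoining a time-sharing variable to $U$ averages $I(U;Z|X)$ and gives at least the average of $I(X,U;Y)$. Hence the set is convex and $\cC$ is a convex cone. In both theorems,
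\[
K(D)=\max\{k:(k,0,D)\text{ is a mode}\},\qquad G(D)=\max\{\min(k,g):(k,g,D)\text{ is a mode}\}.
\]
Thus $K$ and $G$ are nonnegative, nondecreasing, concave and continuous on $[D_0,\infty)$. In particular, the maximum in \eqref{eq:main} equals $K(D)$ at $E=0$, and its constraints can be met only if $E\le G(D)$.

\section{Coding Scheme for the Achievability}\label{sec:ach}

We combine the block-Markov key generation of \cite{AZ} with the random hashing of \cite{AD2}. A first phase builds a key of rate $R$. A second phase sends tags while it continues to extend the key. Decoding errors may be much more likely than $e^{-nE}$, so they cannot simply be added to the Type II error. Property (c) below deals with this.

\subsection{A block code for keys and tags}

\begin{lemma}\label{lem:block}
Let $(k,g,d)$ be a mode, $k'<k$ and $0\le g'<g$. For large $\ell$ there is a feedback code of length $\ell$ in which the sender is given a tag $w\in[M]$, $M=\lceil e^{\ell g'}\rceil$, and computes a key $\kappa$, and the receiver outputs a pair $(\hat\kappa,\hat w)$ or an erasure, such that:
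\begin{enumerate}
\item[(a)] $\sum_td^\star(X_t)\le\ell d$ always;
\item[(b)] for uniform $w$, the output is $(\kappa,w)$ with probability tending to one;
\item[(c)] for every $w$, each output other than the erasure has probability at most $e^{-\ell k'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=I(U;Z|X)$ and $c=I(U;Z|X,Y)$, so that $(k-a)+c+g\le I(X;Y)$. Choose $\eta>0$ and $J$ with $\frac J{J+1}(g-3\eta)>g'$ and $\frac J{J+1}(k-\eta)>k'$. Use $J+1$ subblocks of length $s=\lfloor\ell/(J+1)\rfloor$, and pad with $x_0$.

In each subblock use a constant-composition transmission code of rate $(k-a)+(c+2\eta)+(g-3\eta)<I(X;Y)$ with vanishing maximal error \cite{CK}. Take its type in $\cP_d$ and tending to $P_X$. This gives (a). The codeword carries a uniform private random number of rate $k-a$, which is absent in the DIF case, a bin index of rate $c+2\eta$ for the preceding subblock, and a part of $w$ of rate $g-3\eta$. The last subblock carries only a bin index.

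The bin index comes from Wyner--Ziv coding \cite[Section~11.3]{EK}, conditionally on the codeword $x^s$. The sender maps $z^s$ to a word $u^s$ jointly typical with $(x^s,z^s)$, and fails with vanishing probability. The receiver recovers $u^s$ from $x^s$, $y^s$ and the bin index with vanishing error. By the joint typicality lemma, any fixed $u^s$ is selected with probability at most $e^{-s(a-\eta)}$.

Let $\kappa$ list the random numbers and the words $u^s$ of the first $J$ subblocks. The receiver recovers $(\kappa,w)$ with probability tending to one. Given $w$, each value of $\kappa$ without a failure has probability at most $e^{-Js(k-\eta)}$.

Finally, erase every output whose probability exceeds $e^{-\ell k'}$ under at least one tag. This gives (c) and erases at most $Me^{\ell k'}$ pairs. For uniform $w$, the true pair is among them with probability at most $o(1)+e^{\ell k'-Js(k-\eta)}\to0$. Hence (b) holds.
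\end{proof}

\subsection{Achievability proof of Theorems~\ref{thm:dif} and~\ref{thm:rif}}

\emph{Code construction:} Let $E<G(D)$, and let $R>0$ be below the maximum in \eqref{eq:main}. A maximizer gives two vectors of $\cC$, one for each phase. Take a mode $(k_0,g_0,D)$ attaining $G(D)$, and $\beta\in(0,1)$ with $(1-\beta)G(D)>E$. Multiply both vectors by $1-\eta$, and add $\eta\beta(1,k_0,g_0,D)$ to the first and $\eta(1-\beta)(1,k_0,g_0,D)$ to the second. For small $\eta>0$ this yields $\alpha\in(0,1)$ and modes $(k_j,g_j,D_j)$ with
\[
g_1>0,\qquad \alpha k_1>R,\qquad(1-\alpha)\min(k_2,g_2)>E,\qquad\alpha D_1+(1-\alpha)D_2\le D.
\]
Fix $k'<k_1$, $g'<\min(k_2,g_2)$ and a large integer $L$ such that $L_1=\lfloor\alpha L\rfloor$ and $L_2=\lfloor(1-\alpha)L\rfloor$ satisfy
\begin{equation}\label{eq:slack}
L_1k'>LR,\qquad(L_2-1)g'>LE.
\end{equation}

\emph{Common randomness generation:} Put $\ell=\lfloor n/L\rfloor$. Send $L_1$ blocks of the code of Lemma~\ref{lem:block} for the first mode with parameters $(k',0)$. Then send $L_2$ blocks for the second mode with parameters $(g',g')$, and pad with $x_0$. The constraint \eqref{eq:dist} follows from (a).

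\emph{Message identification:} Let $N=\lceil\exp(e^{nR})\rceil$. For $i\in[2N]$ and $b\in[L_2]$, draw independent uniformly random functions $F_{i,b}$, which map the sequence of all keys preceding block $b$ of the second phase to a tag. Under message $i$, the sender uses $F_{i,b}$ to choose the tag of that block. The receiver accepts $j$ if nothing is erased and every decoded tag equals $F_{j,b}$ applied to the preceding decoded keys.

\emph{Error analysis:} Averaged over the functions, the tags are uniform and independent of the past. By (b) and Markov's inequality, with probability tending to one at least $N$ messages have Type I error at most $\lambda$.

Fix $i\ne j$. Let $s_b$ be the probability under message $i$ that the test for $j$ survives through block $b$ of the second phase, with $s_0\le1$. Condition on all functions of $i$ and on $F_{j,1},\dots,F_{j,b-1}$. Split $s_b$ according to the sequence of keys decoded before block $b$. The terms depend on distinct values of $F_{j,b}$, so they are independent. Their means add up to at most $e^{-\ell g'}s_{b-1}$. Each term prescribes all earlier outputs, so by (c) it is at most
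\[
\mu_b=e^{-\ell(L_1k'+(b-1)g')}.
\]
The inequality $e^u\le1+2u$ on $[0,1]$ gives $\Ex\, e^{s_b/\mu_b}\le\exp(2e^{-\ell g'}s_{b-1}/\mu_b)$. Therefore
\[
s_b\le2e^{-\ell g'}s_{b-1}+3\mu_b\log N
\]
except with probability $N^{-3}$. With probability tending to one this holds for all $i,j,b$. Iterating and using \eqref{eq:slack}, we get
\[
s_{L_2}\le2^Le^{-\ell g'(L_2-1)}\bigl(1+3Le^{-\ell L_1k'}\log N\bigr)\le e^{-n(E+\gamma)}
\]
for some $\gamma>0$ and all large $n$. Hence $C(D,E)\ge R$.

\subsection{Proof of Theorem~\ref{thm:ps}}

The per-symbol constraint implies \eqref{eq:dist}, so the converse of Section~\ref{sec:conv} applies. In the exceptional case, induction on $t$ shows that each $X_t$ is nonrandom and lies in $\cX_D$, whence $N\le|\cX|^n$. If $D=D_0$, the two constraints coincide.

In the remaining case we may assume $G(D)>0$. Take $D'<D$ close to $D$ and $0<R<K(D')$. The construction above, with $E=0$ and $D_1=D_2=D'$, has exponentially small Type II error. Delay this code by a uniform random time in $[\lceil n/\sqrt L\rceil]$, and send $x_0$ before and after it. The expected distortion at any time is then an average over a window that cuts at most two blocks. It is at most $D'+2\max_xd^\star(x)/\sqrt L$, which is below $D$ for large $L$. The receiver accepts if its test succeeds for some delay, which multiplies the Type II error by at most $n$.

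A deterministic sender first repeats a letter $x\in\cX_D$ with $H(Z|X=x)>0$ for $\lceil\sqrt n\rceil$ steps. Each resulting feedback sequence has probability $e^{-\Omega(\sqrt n)}$, so a function of it gives a delay that is uniform up to $o(1)$ in total variation. Letting $L\to\infty$ and $D'\to D$ finishes the proof.

\section{Converse Proof}\label{sec:conv}

We first dispose of the case $G(D)=0<K(D)$. Then $I(X;Y)=0$ on $\cP_D$, since otherwise the average of the modes $(K(D),0,D)$ and $(0,I(X;Y),D)$ would make $G(D)$ positive. As $\cP_D$ is convex, all letters that a code can use have the same law of $Y$. So $Y^n$ is independent of the message and $N=1$. It remains to prove that $C(D,0)\le K(D)$, and that for $E>0$ a positive value of $C(D,E)$ is at most $\alpha K(D_1)$ for some feasible point of \eqref{eq:main}.

In the next two subsections the receiver's channel is an arbitrary $V:\cA\to\cB$ with finite $\cB$, and modes refer to this channel. We abbreviate $A=A^n$ and $B=B^n$.

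\subsection{Single-letter bounds}

\begin{definition}
A sequence of triples $(U,A,B)$, with blocklengths tending to infinity, is \emph{admissible} if $U-B-A$ is a Markov chain, $P_{AB}\le e^{o(n)}P$ for some strategies $P$, and $\KL(P_{B|AU}\|V^n)=o(n)$.
\end{definition}

Such a $U$ behaves like common randomness. The next lemma adapts the converse of \cite{AC} to a changed measure, in the manner of \cite{TW}. For an interval $T=\{m+1,\dots,m'\}$, let $\bar H_T$ be the entropy of the average of the laws of $B_t$, $t\in T$. Put
\[
k_T=I(U;A_T,B_T|A^m,B^m),\qquad g_T=|T|\bar H_T-H(B_T|B^m,U)-k_T.
\]

\begin{lemma}\label{lem:sl}
For an admissible sequence and any intervals $T$, every limit point of $\frac1n\bigl(|T|,k_T,g_T,\sum_{t\in T}\Ex\, d^\star(X_t)\bigr)$ lies in $\cC$. Moreover, for $T_1=[m]$ and $T_2=[n]\setminus[m]$,
\begin{equation}\label{eq:two}
k_{T_1}+k_{T_2}=I(U;B),\qquad\min\{g_{T_2},\,g_{T_1}+g_{T_2}\}\ge|T_2|\bar H_{T_2}-H(B_{T_2}|B^m).
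\end{equation}
\end{lemma}

\begin{proof}
If $|T|/n\to0$ the limit is zero, so assume that $|T|/n$ has a positive limit. Let $U_t=(U,A^{t-1},B^{t-1},X_t)$. Given $(U,A^m,B^m)$, the divergence of the law of $(A_T,B_T)$ from $P(\cdot|A^m,B^m)$ is $k_T+o(n)$, because $\KL(P_{AB}\|P)=o(n)$. By the chain rule it also equals
\[
\sum_{t\in T}\Bigl[\KL(P_{X_t|UA^{t-1}B^{t-1}}\|p_t)+\KL(P_{Z_t|U_t}\|\hat W)+\KL(P_{B_t|U_tZ_t}\|V)\Bigr].
\]
The first terms are nonnegative. For a deterministic strategy they vanish, by absolute continuity. By convexity, the third terms add up to at most $\KL(P_{B|AU}\|V^n)=o(n)$.

Let $t$ be uniform on $T$, and let $\rho$ be the conditional law of $(X_t,Z_t,B_t)$ given $(t,U_t)$. It is a random point of the compact set of laws that have a fixed input $x$ and are absolutely continuous with respect to the channel law for that input. On this set the functions
\[
f_1(\rho)=\KL(\rho_Z\|\hat W(\cdot|x)),\qquad f_2(\rho)=\KL(\rho_{B|XZ}\|V),\qquad f_3(\rho)=H(\rho_B)
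\]
are continuous. We have shown that $\Ex f_2\to0$ and $k_T/|T|\ge\Ex f_1+o(1)$, with equality in the DIF case. Since conditioning reduces entropy, $(k_T+g_T)/|T|\le\bar H_T-\Ex f_3$. By convexity and $\KL(P_{AB}\|P)=o(n)$, every limit of $\Ex\rho$ has the form $P_X\hat WV$.

Pass to a weak limit of the law of $\rho$. By Carath\'eodory's theorem, replace it by a finitely supported law with the same expectations of $\rho,f_1,f_2,f_3$, and take $\rho$ as the auxiliary variable. Then $\Ex f_2=0$ is the required Markov condition, and $\Ex f_1$ and $\lim\bar H_T-\Ex f_3$ are the two mutual informations in the definition of a mode. This proves the first claim.

Next, $k_{T_1}+k_{T_2}=I(U;A,B)=I(U;B)$. Hence $k_{T_2}\le I(U;B)-I(U;B^m)=I(U;B_{T_2}|B^m)$, which gives the bound on $g_{T_2}$. Finally, $g_{T_1}+g_{T_2}=m\bar H_{T_1}+|T_2|\bar H_{T_2}-H(B)$ and $H(B^m)\le m\bar H_{T_1}$.
\end{proof}

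Taking $m=n$, we see that for admissible sequences
\begin{equation}\label{eq:cr}
\sum_t\Ex\, d^\star(X_t)\le nd+o(n)\quad\Longrightarrow\quad I(U;B)\le nK(d)+o(n).
\end{equation}
We verify admissibility with an entropic form of the hypercontractivity theorem of Ahlswede and G\'acs \cite{AG}. Call the law $p$ of a pair $(B_1,\Theta_1)$, with $B_1$ finite, \emph{connected} if the stochastic matrix $M$ obtained by applying $p_{\Theta_1|B_1}$ and then $p_{B_1|\Theta_1}$ is irreducible on the support of $B_1$.

\begin{lemma}\label{lem:mix}
Each connected $p$ has a constant $c(p)\ge1$, locally bounded as a function of the irreducible matrix $M$, with the following property. If $Q=p_1\times\dots\times p_n$ is a product of connected laws and $\KL(\pi\|Q)<\infty$, then
\[
\KL(\pi\|Q)\le\max_tc(p_t)\,\bigl[\KL(\pi_{\Theta|B}\|Q_{\Theta|B})+\KL(\pi_{B|\Theta}\|Q_{B|\Theta})\bigr].
\]
\end{lemma}

\begin{proof}
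Let $n=1$, and call the two terms in brackets $u$ and $v$. Two applications of Pinsker's inequality give $\|\pi_B-\pi_BM\|_1\le\sqrt{2u}+\sqrt{2v}$. Since $I-M$ is invertible on vectors with sum zero, $\|\pi_B-p_B\|_1$ is at most a constant times this. Now use
\[
\KL(\pi\|p)=u+\KL(\pi_B\|p_B)\le u+\|\pi_B-p_B\|_1^2\big/\min_{b:\,p_B(b)>0}p_B(b).
\]
For any $n$, the claim with constant $c$ is equivalent to $\KL(\pi_B\|Q_B)+\KL(\pi_\Theta\|Q_\Theta)\le(2-1/c)\KL(\pi\|Q)$. Expand the left side by the chain rule. By convexity, conditioning its $t$-th terms on all of $(B^{t-1},\Theta^{t-1})$ can only increase them. Then apply the case $n=1$ and sum over $t$.
\end{proof}

\subsection{Components of low complexity}

The next lemma is the main step. It is in the spirit of the measure decompositions of Eldan \cite{Eldan} and Austin \cite{Austin}. Its proof borrows three ideas from sampling: Langevin dynamics for a Moreau envelope \cite{DMP}, initialization at a sample \cite{KLV}, and local stationarity of chains that have not mixed \cite{LMRRW}.

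\begin{lemma}\label{lem:comp}
There are numbers $\delta_n\to0$, with $\delta_n\ge n^{-1/4}$, and families $\cF_n$ of laws on $\cB^n$, with $\log|\cF_n|\le e^{n\delta_n}$, such that the following holds for large $n$. To every measure $\xi$ that lies below a strategy $P$ and has $|\xi|\ge e^{-\sqrt n}$, one can attach a Markov chain $U-B-A$ such that:
\begin{enumerate}
\item[(a)] $P_{AB}\le e^{n\delta_n}\xi$ and $\KL(P_{B|AU}\|V^n)\le n\delta_n$;
\item[(b)] for every $\kappa\ge I(U;B)/n$ there are $\zeta\le\xi$ and $F\in\cF_n$ with $|\zeta|=e^{-n(\kappa+\delta_n)}$ and $\zeta_B\le e^{-n\kappa}F$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove this with $3\delta$ in place of $\delta_n$, for each fixed $\delta\in(0,1)$ and all $n\ge n_0(\delta)$. We choose constants in the following order. Put $c_\delta=\delta/(4\delta+4\log|\cB|)$. Choose $\sigma>0$ so that Hamming balls of radius $\sigma n$ in $\cB^n$ have at most $e^{n\delta}$ points. Choose $r_0\ge1$ with $60|\cB|/(\sigma r_0)\le c_\delta$. Let $c_*$ bound the constants of Lemma~\ref{lem:mix} for the following pairs, over all $a\in\cA$ and $r\in[r_0,r_0+1]$: the letter $B_1$ has law $V(\cdot|a)$, and $\Theta_1$ is $r$ times its indicator vector plus $\mathcal N(0,rI)$ noise. The corresponding matrices are positive and continuous in $r$, so $c_*<\infty$. Finally put $\epsilon=\delta/(c_*(2r_0+4))$.

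\emph{Step 1: Smoothing.} Represent $b\in\cB^n$ by the concatenation $\vb\in\{0,1\}^{\bar n}$ of its indicator vectors, where $\bar n=n|\cB|$. Then $|\vb|^2=n$. With $p=\xi_B/|\xi|$, define
\[
\Lambda(\theta)=\log\sum_bp(b)e^{\langle\theta,\vb\rangle},\qquad
\Lambda_\epsilon(\theta)=\min_{\theta'}\Bigl\{\Lambda(\theta')+\frac{|\theta-\theta'|^2}{2\epsilon}\Bigr\}.
\]
The function $\Lambda$ is smooth, convex and $\sqrt n$-Lipschitz, so $\Lambda-\epsilon n/2\le\Lambda_\epsilon\le\Lambda$. Let $\hat\theta$ be the unique minimizer. Let $\vm$ and $\Sigma$ be the mean and covariance of $\vb$ under
\[
\pi(b|\theta)=p(b)e^{\langle\hat\theta,\vb\rangle-\Lambda(\hat\theta)}.
\]
Then $\theta=\hat\theta+\epsilon\vm$, and
\begin{equation}\label{eq:mor}
\frac{\partial\hat\theta}{\partial\theta}=(I+\epsilon\Sigma)^{-1},\quad\nabla\Lambda_\epsilon=\vm,\quad\nabla^2\Lambda_\epsilon=\Sigma(I+\epsilon\Sigma)^{-1},\quad\tr\Sigma+|\vm|^2=n.
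\end{equation}
Let $\varphi_r$ be the density of $\mathcal N(0,rI)$ on $\mathbb R^{\bar n}$. Consider the probability density
\[
q(\theta)=\Psi(r)^{-1}e^{\Lambda_\epsilon(\theta)-rn/2}\varphi_r(\theta).
\]
With $\Lambda$ in place of $\Lambda_\epsilon$ the normalizer would be one, so $e^{-\epsilon n/2}\le\Psi(r)\le1$. The heat equation for $\varphi_r$, integration by parts and \eqref{eq:mor} give
\[
\frac{d}{dr}\log\Psi(r)=\tfrac12\Ex_q\bigl[\tr\nabla^2\Lambda_\epsilon+|\nabla\Lambda_\epsilon|^2-n\bigr]=-\tfrac12\Ex_q\tr\bigl[\epsilon\Sigma^2(I+\epsilon\Sigma)^{-1}\bigr].
\]
By the mean value theorem we can fix $r\in[r_0,r_0+1]$ with
\begin{equation}\label{eq:r}
\Ex_q\tr\bigl[\epsilon\Sigma^2(I+\epsilon\Sigma)^{-1}\bigr]\le\epsilon n.
\end{equation}

Let $(\Theta,B)$ have law $q(\theta)\pi(b|\theta)$. We compare it with $p$ followed by a Gaussian channel. Since $\langle\vm,\vb\rangle\ge0$,
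\begin{equation}\label{eq:ratio}
\rho(b,\theta):=\frac{q(\theta)\pi(b|\theta)}{p(b)\varphi_r(\theta-r\vb)}
=\frac{e^{\Lambda_\epsilon(\theta)-\Lambda(\hat\theta)+\langle\hat\theta-\theta,\vb\rangle}}{\Psi(r)}
=\frac{e^{\epsilon|\vm|^2/2-\epsilon\langle\vm,\vb\rangle}}{\Psi(r)}\le e^{\epsilon n}.
\end{equation}
By \eqref{eq:mor}, $\nabla_\theta\log\rho=-\epsilon\Sigma(I+\epsilon\Sigma)^{-1}(\vb-\vm)$. So \eqref{eq:r} yields
\begin{equation}\label{eq:f1}
\Ex|\nabla_\theta\log\rho(B,\Theta)|^2=\Ex_q\tr\bigl[\epsilon^2\Sigma^3(I+\epsilon\Sigma)^{-2}\bigr]\le\epsilon n.
\end{equation}
Also, \eqref{eq:ratio} gives $\Ex\exp(|\Theta-r\vB|^2/(4r))\le e^{\epsilon n}2^{\bar n/2}$. By Jensen's inequality,
\begin{equation}\label{eq:near}
\Ex|\Theta/r-\vB|^2\le6\bar n/r_0.
\end{equation}

\emph{Step 2: The variable $U$.} Run the diffusion $d\Theta_s=\nabla\log q(\Theta_s)\,ds+\sqrt2\,d\mathsf W_s$ from $\Theta_0\sim q$, where $\mathsf W$ is an independent standard Brownian motion. The process is stationary, and its drift is $(1/\epsilon)$-Lipschitz by \eqref{eq:mor}. Let $q_s(\cdot|u)$ be its transition density.

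Adding $(1-s)(u'-u)$ to a path started at $u$ gives a path started at $u'$ with the same position at time one. Its drift differs from the correct one by at most $(1+1/\epsilon)|u-u'|$. As in \cite{ATW}, Girsanov's theorem then gives
\[
\KL\bigl(q_1(\cdot|u)\|q_1(\cdot|u')\bigr)\le\tfrac14(1+1/\epsilon)^2|u-u'|^2.
\]
Average over independent $u,u'\sim q$. Convexity and \eqref{eq:near} show that $I(\Theta_0;\Theta_1)\le c_1n$, with $c_1$ independent of $n$ and $\xi$.

For a smooth potential with bounded Hessian, the divergence from $q$ decreases along the diffusion at a rate equal to the relative Fisher information \cite[Section~5.2]{BGL}, \cite[Section~11.2]{AGS}. Therefore
\[
\int_1^\infty\Ex\Bigl|\nabla\log\frac{q_s(\cdot|\Theta_0)}{q}(\Theta_s)\Bigr|^2ds\le c_1n.
\]
Fix a time $\tau\in[1,\tau_0]$, where $\tau_0=1+c_1/\epsilon$, at which the integrand is at most $\epsilon n$. Put $U=\Theta_0$ and $\Theta=\Theta_\tau$. Draw $B$ from $\pi(\cdot|\Theta)$, and then draw $A$ from the conditional law of $\xi$ given $B$. Then $U-\Theta-B-A$ is a Markov chain. By \eqref{eq:ratio}, the density of $(A,B,\Theta)$ is at most
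\begin{equation}\label{eq:dom}
e^{\epsilon n+\sqrt n}\,\xi(a,b)\,\varphi_r(\theta-r\vb).
\end{equation}
In particular, $P_{AB}\le e^{n\delta}\xi$ for large $n$.

\emph{Step 3: Proof of (a).} Given $(U,B)$, the density of $\Theta$ with respect to $\mathcal N(r\vB,rI)$ is proportional to $\rho(B,\theta)\,q_\tau(\theta|U)/q(\theta)$. The Gaussian logarithmic Sobolev inequality \cite[Section~5.5]{BGL} bounds the divergence from $\mathcal N(r\vB,rI)$ by $r/2$ times the relative Fisher information. By \eqref{eq:f1} and the choice of $\tau$, the latter is at most $4\epsilon n$ on average. Further conditioning on $A$ changes nothing, so
\[
\KL\bigl(P_{\Theta|BAU}\|\mathcal N(r\vB,rI)\bigr)\le2r\epsilon n.
\]
Let $Q^a(b,\theta)=V^n(b|a)\varphi_r(\theta-r\vb)$, a product of connected laws. We have $P_{B|\Theta AU}=P_{B|\Theta A}$. Hence \eqref{eq:dom}, the bound $\xi\le P$ and the chain rule give
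\[
\KL\bigl(P_{B|\Theta AU}\|Q^A_{B|\Theta}\bigr)\le\epsilon n+\sqrt n\le2\epsilon n.
\]
Apply Lemma~\ref{lem:mix} for each value of $(A,U)$ and average. This yields $\KL(P_{B|AU}\|V^n)\le c_*(2r+2)\epsilon n\le n\delta$.

\emph{Step 4: The family $\cF_n$.} In the integral equation of the diffusion, replace $\mathsf W_s$ by its value at the preceding point of a grid with $J$ equal steps on $[0,\tau]$. Call the solution $\tilde\Theta_s$. Gronwall's inequality gives two facts. First,
\[
\Ex|\tilde\Theta_\tau-\Theta|^2\le2\bar n\tau_0e^{2\tau_0/\epsilon}/J,
\]
which is at most $\bar n/r_0$ for a constant $J$. Second, given $U=u$, the vector $\tilde\Theta_\tau$ is an $L_0$-Lipschitz function of the normalized Brownian increments $\Xi\sim\mathcal N(0,I_{J\bar n})$, where $L_0=\sqrt{2\tau_0}\,e^{\tau_0/\epsilon}$. Note that $\Xi$ is independent of $U$.

Let $f_u(\Xi)$ be the projection of $\tilde\Theta_\tau/r$ onto $[0,1]^{\bar n}$. Its Hermite components $f_u^{(j)}$ satisfy
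\[
\sum_jj\,\Ex|f_u^{(j)}|^2=\Ex\|\nabla f_u\|_{\mathrm{HS}}^2\le L_0^2\bar n.
\]
Truncation at the constant degree $\lceil L_0^2r_0\rceil$ thus costs at most $\bar n/r_0$ in mean square. The truncation lies in the $L^2$-ball of radius $\sqrt{\bar n}$ in a space of polynomial maps whose dimension is $n^{O(1)}$. This ball has a $\sqrt{\bar n/r_0}$-net of size $\exp(n^{O(1)})$, which does not depend on $\xi$. Let $\hat f_u$ be a net point nearest to the truncation. Adding the three errors to \eqref{eq:near} gives
\[
\Ex|\hat f_U(\Xi)-\vB|^2\le(3+\sqrt6)^2\,\bar n/r_0\le30\,\bar n/r_0.
\]
Round $\hat f_U(\Xi)$ to the nearest word $\hat B\in\cB^n$. Each wrong letter contributes at least $\frac12$ to the squared distance. By the choice of $r_0$, the Hamming distance satisfies $\Pr[d_H(B,\hat B)>\sigma n]\le c_\delta$.

For each net point $\hat f$, take the law of a uniform point in the Hamming ball of radius $\sigma n$ around the rounding of $\hat f(\Xi)$. These laws form $\cF_n$.

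\emph{Step 5: Proof of (b).} Let $\imath=\log[P_{B|U}(B|U)/P_B(B)]$. Its positive part has mean at most $I(U;B)+1$, and $I(U;B)\le n\log|\cB|$. By Markov's inequality, $\imath\le I(U;B)+n\delta$ with probability at least $2c_\delta$. Hence for some $u$ the event
\[
\mathcal E=\{\imath\le I(U;B)+n\delta,\ d_H(B,\hat B)\le\sigma n\}
\]
has probability at least $c_\delta$ given $U=u$. Put $\nu(b)=\Pr[B=b,\mathcal E\mid U=u]$, and let $F\in\cF_n$ belong to $\hat f_u$. Then
\[
\nu\le e^{n(\kappa+\delta)}P_B\le e^{n(\kappa+2\delta)}\xi_B,\qquad
\nu(b)\le\Pr[d_H(b,\hat B)\le\sigma n\mid U=u]\le e^{n\delta}F(b).
\]
So $e^{-n(\kappa+2\delta)}\nu$ lies below both $\xi_B$ and $e^{-n\kappa}F$, and for large $n$ its mass is at least $e^{-n(\kappa+3\delta)}$. Scale it down to this mass, and extend it to $\zeta$ by the conditional law of $A$ given $B$ under $\xi$.
\end{proof}

We use the lemma repeatedly, each time subtracting the component just found. Suppose that $|\xi|\ge2e^{-\sqrt n}$, and that $I(U;B)\le n\kappa$ for all triples attached to measures below $\xi$. For every integer $1\le L\le\frac12|\xi|e^{n(\kappa+\delta_n)}$, the first $L$ components add up to a measure $\zeta\le\xi$ with
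\begin{equation}\label{eq:iter}
|\zeta|=Le^{-n(\kappa+\delta_n)},\qquad\zeta_B\le e^{n\delta_n}|\zeta|\,\bar F.
\end{equation}
Here $\bar F$ is an average of $L$ members of $\cF_n$, so it has at most $\exp(Le^{n\delta_n})$ possible values. The largest permitted $L$ gives $|\zeta|\ge|\xi|/4$. By (a), every sequence of attached triples is admissible, so \eqref{eq:cr} holds uniformly over such triples.

\subsection{Converse for $E>0$}

\begin{lemma}\label{lem:overlap}
Let $\mathcal I$ be a set of messages of a code, and let $Q$ be a law on $\cY^n$. Suppose that for each $i\in\mathcal I$ there is a measure $\nu_i$ that lies below the output law of $P_i$, is supported on $\cD_i$, and satisfies $|\nu_i|\ge w$ and $\nu_i\le\beta Q$. Then $\lambda_2+1/|\mathcal I|\ge w^2/\beta$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
|\mathcal I|^2w^2\le\sum_{y:\,Q(y)>0}\frac{(\sum_i\nu_i(y))^2}{Q(y)}\le\beta\sum_{i,j}\nu_i(\cD_j)\le\beta\bigl(|\mathcal I|+|\mathcal I|^2\lambda_2\bigr).\qedhere
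\]
\end{proof}

Now take $B=Y^n$, and let $E>0$ and $0<R<C(D,E)$. Fix $\eta>0$, and put $w_0=\eta/(D+\eta)$ and $\lambda=w_0/4$. For some $R_1>R$ and all large $n$ there are $(n,N,\lambda,\lambda e^{-nE},D)$ codes with $\log N\ge e^{nR_1}$. We pass to subsequences as needed. We also discard messages a few times, always keeping $N^{1-o(1)}$ of them.

\emph{Step 1: Choosing a cut.} Let $c_m=\sum_{t\le m}d^\star(X_t)$. By Markov's inequality, $P_i(c_n\le n(D+\eta))\ge w_0$. For each realization, let $m$ be the largest index in $[n]$ with $mK(c_m/m)\le nR$. Since $K$ is bounded, $m/n$ is bounded away from zero. The triple $(m,c_m,c_n)$ takes only polynomially many values.

Let $\xi_i$ be the restriction of $P_i$ to the event that $Y^n\in\cD_i$, that $c_n\le n(D+\eta)$, and that this triple takes its most likely value given these two conditions. Then $|\xi_i|\ge n^{-O(1)}$. Keep the messages with the most frequent value of the triple. Along a subsequence, $m/n\to\alpha>0$ and $c_m/m\to D_1$. The maximality of $m$ and the continuity of $K$ give
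\begin{equation}\label{eq:cut}
\alpha K(D_1)\le R,\qquad\text{with equality if }\alpha<1.
\end{equation}

\emph{Step 2: Before the cut.} Apply \eqref{eq:iter} at blocklength $m$ to the $(A^m,Y^m)$-marginal of $\xi_i$, with the largest permitted $L$. By \eqref{eq:cr} we may take $\kappa=K(D_1)+o(1)$, so $L\le e^{nR+o(n)}$. Extend the resulting measure by the conditional law of the remaining letters under $\xi_i$. This gives $\xi_i'\le\xi_i$ with $|\xi_i'|\ge n^{-O(1)}$, whose $Y^m$-marginal is at most $e^{m\delta_m}\bar F$. There are at most $\exp(e^{nR+o(n)})=N^{o(1)}$ possible laws $\bar F$. Keep the messages with the most frequent one.

\emph{Step 3: After the cut.} Let $T_2=[n]\setminus[m]$. Let $Q$ be the uniform mixture of the i.i.d.\ laws on $\cY^{n-m}$ whose marginals are types of length $n-m$; it is trivial if $m=n$. By concavity of entropy, every law of $Y_{T_2}$ satisfies
\[
\Ex[-\log Q(Y_{T_2})]\le|T_2|\bar H_{T_2}+O(\log n).
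\]
Write $\xi'_i(y_{T_2}|y^m)$ for the conditional law under $\xi_i'$, and consider the set of $y^n$ with
\[
\xi_i'(y_{T_2}|y^m)\le e^{n(E-2\delta_m)}Q(y_{T_2}).
\]
On this set, the output marginal of $\xi_i'$ is at most $e^{n(E-\delta_m)}\,\bar F\times Q$. If the set carried half of the mass of $\xi_i'$ for half of the messages, Lemma~\ref{lem:overlap} would give
\[
e^{-nE}+N^{-1+o(1)}\ge n^{-O(1)}e^{-nE+n\delta_m}.
\]
This is false for large $n$, since $n\delta_m\ge n^{3/4}$. So we can keep half of the messages and restrict $\xi_i'$ to the complement of the set, obtaining $\xi_i''$ with $|\xi_i''|\ge w_n=n^{-O(1)}$. Every law that is absolutely continuous with respect to $\xi_i''$ satisfies
\begin{equation}\label{eq:deficit}
H(Y_{T_2}|Y^m)\le\Ex[-\log\xi_i'(Y_{T_2}|Y^m)]\le|T_2|\bar H_{T_2}-nE+o(n).
\end{equation}

\emph{Step 4: The whole block.} Let $\kappa_n$ be the supremum of $I(U;Y^n)/n$ over the triples attached to measures below the remaining $\xi_i''$. Along a subsequence, $\kappa_n\to\kappa$. Apply \eqref{eq:iter} to each $\xi_i''$ with
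\[
L=\bigl\lfloor\min\{e^{nR},\tfrac12w_ne^{n(\kappa_n+\delta_n)}\}\bigr\rfloor.
\]
The resulting measures have a common mass $v=e^{-n(\kappa-R)^++o(n)}$, and $N^{1-o(1)}$ of them share the same $\bar F$. Lemma~\ref{lem:overlap}, with $w=v$ and $\beta=e^{n\delta_n}v$, shows that $E\le(\kappa-R)^+$. As $E>0$, this means $\kappa\ge R+E$.

Choose attached triples with $I(U;Y^n)/n\to\kappa$. Lemma~\ref{lem:sl} and \eqref{eq:deficit} yield vectors $v_1=(\alpha,k_1,g_1,\alpha D_1)$ and $v_2=(1-\alpha,k_2,g_2,d_2)$ in $\cC$ with
\[
k_1+k_2\ge R+E,\qquad g_2\ge E,\qquad g_1+g_2\ge E,\qquad\alpha D_1+d_2\le D+\eta.
\]
Since $g_2>0$, we have $\alpha<1$. So \eqref{eq:cut} holds with equality.

\emph{Step 5: Rearranging the phases.} We construct $v_1',v_2'\in\cC$ with the same total time and total distortion as $v_1,v_2$, and with
\begin{equation}\label{eq:goal}
k_1'\ge R,\qquad g_1'\ge0,\qquad k_2'\ge E,\qquad g_2'\ge E.
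\end{equation}
If $k_1\le R$, take $v_1'=\alpha(1,K(D_1),0,D_1)$ and $v_2'=v_2$. If $k_1>R$, put $x=\max\{-g_1,0\}/g_2$ and $y=R/(k_1+xk_2)$, both of which lie in $[0,1)$, and take
\[
v_1'=y(v_1+xv_2),\qquad v_2'=(1-y)v_1+(1-xy)v_2.
\]
Then $k_1'=R$ and $k_2'=k_1+k_2-R\ge E$. If $g_1<0$, then $g_1'=0$ and $g_2'=g_1+g_2$. If $g_1\ge0$, then $g_1'\ge0$ and $g_2'\ge g_2$. This proves \eqref{eq:goal}.

By \eqref{eq:goal}, the problem in \eqref{eq:main} with $D+\eta$ in place of $D$ has a feasible point of value at least $R$. The variables $D_1,D_2$ may be confined to $[D_0,\max_xd^\star(x)]$. By compactness and continuity we can let $\eta\to0$ and $R\to C(D,E)$, which proves the converse for $E>0$.

\subsection{Converse for $E=0$}

An overlap of size $e^{-o(n)}$ is no contradiction when $E=0$, so we need an approximation in total variation. For this we split off a little of the channel noise. Fix $\eta\in(0,1)$. Let $\cB$ be the disjoint union of $\cY$ and $\cA$, and let $V_\eta$ output $A_t$ with probability $\eta$ and $Y_t$ otherwise. Let the channel $\Gamma:\cB\to\cY$ fix the letters of $\cY$ and apply $V$ to those of $\cA$. Then $V$ is $V_\eta$ followed by $\Gamma$.

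Let $K_\eta$ be the value of $K(D+\eta)$ for $V_\eta$. Replacing $V$ by $V_\eta$ raises $I(X,U;Y)$ by at most $\eta\log|\cA|$. So $(K_\eta,-\eta\log|\cA|,D+\eta)$ is a mode for $V$, and $\limsup_{\eta\to0}K_\eta\le K(D)$. It suffices to prove $C(D,0)\le K_\eta$.

The next lemma uses the principle that expansion of small sets limits the number of large eigenvalues \cite{ABS}.

\begin{lemma}\label{lem:rank}
For each $\delta>0$ there is $\gamma>0$ such that the following holds for large $n$. Let $\zeta$ lie below a strategy $P$ for $V_\eta$ and be supported on $\{c_n\le n(D+\eta)\}$, and put $\mu=\zeta_B$. Then there are a set $\cG$ with $\mu(\cG^c)\le e^{-\gamma n}$ and a linear space $\cL\subset\mathbb R^{\cY^n}$ of dimension at most $10e^{n(K_\eta+2\delta)}$ such that, for every measure $\mu'\le\mu$ supported on $\cG$, the measure $\mu'\Gamma^n$ is within $\ell_1$-distance $e^{-\gamma n}$ of $\cL$.
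\end{lemma}

\begin{proof}
Work on the support of $\mu$. Define $\Phi:L^2(\mu)\to L^2(\mu\Gamma^n)$ by $\Phi f=((f\mu)\Gamma^n)/(\mu\Gamma^n)$. Then $M=\Phi^*\Phi$ is a $\mu$-reversible stochastic matrix with spectrum in $[0,1]$. Put $s=e^{-n(K_\eta+\delta)}$, and call a set $S$ \emph{small} if $\mu(S)\le s$. We claim that for some $\beta>0$ and all large $n$, any disjoint small sets $S_l$ satisfy
\begin{equation}\label{eq:sse}
\sum_l\langle1_{S_l},M1_{S_l}\rangle\le e^{-2\beta n}.
\end{equation}
Otherwise the sum is at least $e^{-o(n)}$ along a subsequence. Let $\omega(l,y)$ be the mass of $\{B\in S_l,\,Y^n=y\}$ under $\zeta\otimes\Gamma^n$, and let $l(y)$ maximize it. The sum in \eqref{eq:sse} equals $\sum_{l,y}\omega(l,y)^2/(\mu\Gamma^n)(y)$, which is at most $\sum_y\omega(l(y),y)$. Condition $\zeta\otimes\Gamma^n$ on the event $B\in S_{l(Y^n)}$. The conditioned law is at most $e^{o(n)}P\otimes\Gamma^n$. Under it, $U=l(Y^n)$ is a function of $Y^n$ and also a function of $B$.

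The laws $V_\eta(\cdot|a)\otimes\Gamma$ are connected, through the letter $a$. Apply Lemma~\ref{lem:mix} to $(B,Y^n)$ given $(A,U)$. Conditioning on $U$ does not change the two divergences on its right side, so both are $o(n)$. Hence $(U,A,B)$ is admissible. But $I(U;B)=H(U)\ge n(K_\eta+\delta)-o(n)$, which contradicts \eqref{eq:cr}. This proves \eqref{eq:sse}.

Put $\theta=e^{-\beta n}$. Remove disjoint small sets with $\langle1_S,M1_S\rangle>\theta\mu(S)$ for as long as possible, and let $\cG$ be what remains. By \eqref{eq:sse}, $\mu(\cG^c)\le\theta$. Every nonempty small $S\subset\cG$ contains a point $b$ with $M(b,S)\le\theta$. Removing such points one at a time orders $S$ so that $\sum_{b'\succeq b}M(b,b')\le\theta$ for all $b$. For $f$ supported on $S$, the Cauchy--Schwarz inequality now gives
\[
\|Mf\|_2^2\le\langle f,Mf\rangle\le2\sum_{b\preceq b'}\mu(b)M(b,b')|f(b)f(b')|\le2\sqrt\theta\,\|f\|_2^2.
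\]
Let $\vartheta=\sqrt2\,\theta^{1/4}$, and let $M_\cG$ be the restriction of $M$ to $\cG$. If $f\ge0$ on $\cG$ and $\|f\|_1\le1$, then $\{f>1/s\}$ is small. Splitting $f$ at this level gives $\|M_\cG f\|_2\le\vartheta\|f\|_2+s^{-1/2}$. Since $M_\cG$ preserves positivity and contracts $L^1(\mu)$, iteration gives $\|M_\cG^jf\|_2\le\vartheta^j\|f\|_2+2s^{-1/2}$. With $f_b=1_{\{b\}}/\mu(b)$ and a fixed integer $j>2\beta^{-1}\log|\cB|$,
\[
\tr M_\cG^{2j}=\sum_{b\in\cG}\mu(b)\|M_\cG^jf_b\|_2^2\le2|\cB|^n\vartheta^{2j}+8/s\le10/s.
\]
So at most $10e^{n\delta}/s$ eigenvalues of $M_\cG$ exceed $e^{-n\delta/(2j)}$. Let $\cL$ be spanned by the vectors $(f\mu)\Gamma^n$, where $f$ runs over the corresponding eigenvectors. Write $\mu'=h\mu$, so that $\|h\|_2\le1$, and let $h'$ be the part of $h$ orthogonal to these eigenvectors. Then $\|(h'\mu)\Gamma^n\|_{\ell_1}\le\|\Phi h'\|_2\le e^{-n\delta/(4j)}$. Take $\gamma=\min\{\beta,\delta/(4j)\}$.
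\end{proof}

Let $w_0=\eta/(D+\eta)$ and $\lambda=w_0/80$, and consider an $(n,N,\lambda,\lambda,D)$ code. Run its strategies over $V_\eta$ and restrict them to $\{c_n\le n(D+\eta)\}$. By \eqref{eq:cr} and \eqref{eq:iter}, we obtain measures $\zeta_i$ whose $B$-marginals satisfy $|\mu_i|\ge20\lambda$ and $\mu_i\le e^{n\delta_n}\bar F$. There are at most $\exp(e^{nK_\eta+o(n)})$ possible laws $\bar F$. We bound the number of messages that share one of them.

Let $\cG_i$ and $\cL_i$ come from Lemma~\ref{lem:rank}, and put $S_i=\cG_i\cap\{b:\mu_i(b)\ge\lambda\bar F(b)\}$. Then $\mu_i(S_i^c)\le2\lambda$ for large $n$. Select messages one at a time: select $i$ if $\mu_i$ gives mass more than $3\lambda$ to the complement of the union of the sets $S_l$ selected so far. Each selection adds $\bar F$-mass at least $\lambda e^{-n\delta_n}$ to the union, so at most $e^{n\delta_n}/\lambda$ messages are selected.

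When the selection stops, every $\mu_i$ is, up to mass $3\lambda$, a sum of pieces supported on the selected sets. The piece on $S_l$ is at most $(e^{n\delta_n}/\lambda)\mu_l$. Hence $\mu_i\Gamma^n$ is within distance
\[
3\lambda+(e^{n\delta_n}/\lambda)^2e^{-\gamma n}\le4\lambda
\]
of the sum $\cL$ of the selected spaces $\cL_l$, and $\dim\cL\le e^{n(K_\eta+2\delta)+o(n)}$.

Evaluating on $\cD_i$ shows that $\|\mu_i\Gamma^n-\mu_j\Gamma^n\|_{\ell_1}\ge18\lambda$ for $j\ne i$. The approximants are therefore $10\lambda$-separated points of norm at most $2$ in $\cL$. By the volume bound, there are at most $(1+1/\lambda)^{\dim\cL}$ of them. Altogether, $\log\log N\le n(K_\eta+2\delta)+o(n)$. Letting $\delta\to0$ and then $\eta\to0$ gives $C(D,0)\le K(D)$. Theorems~\ref{thm:dif} and~\ref{thm:rif} are proved.

\section{Example}\label{sec:ex}

In this section rates and exponents are in bits, $h$ is the binary entropy, and $u*q=u(1-q)+q(1-u)$. Let the input be binary, let the state be $(S',S'')$, and let
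\[
Y=(X\oplus S'',\,S'),\qquad Z=S'\oplus N'.
\]
Here $S'$, $S''$ and $N'$ are independent Bernoulli variables with parameters $\frac12$, $p$ and $q<\frac12$. The sender estimates $S'$ under Hamming distortion, so $d^\star\equiv q$. Let $D\ge q$, and assume that $c=1-h(p)$ satisfies $0<c\le h(q)$.

Write $H(Z|X,U)=h(u)$ with $u\in[0,\frac12]$. Then $I(U;Z|X)=1-h(u)$. Mrs.\ Gerber's lemma \cite{WZ} gives $H(S'|X,U)\ge h(u*q)$, so
\[
I(X,U;Y)\le c+1-h(u*q),\qquad\Delta\le\Delta(u):=c+h(u)-h(u*q).
\]
Equality holds when $X$ is uniform and $U$ is $Z$ flipped with probability $u$. As $u$ grows, $\Delta(u)$ increases and both mutual informations decrease. For both kinds of code it follows that $K=1-h(u_1)$ and $G=1-h(u_2)$, where $\Delta(u_1)=0$ and $\Delta(u_2)=1-h(u_2)$.

For $c=0.2$ and $q=0.1$ we get $K\approx0.506$ and $G\approx0.146$, and
\[
C(D,E)=K\,(1-E/G),\qquad0\le E<G.
\]
The randomized upper bound of \cite{ZBD} is $c+1-h(q)\approx0.731$. Without feedback the optimal rate is $0.2-2E$, which vanishes at $E=0.1$. With the noisy feedback, a rate of about $0.16$ remains at that exponent.

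\section{Conclusion}\label{sec:end}

For finite memoryless channels with i.i.d.\ states and noisy feedback, we have found the optimal tradeoff between identification rate, average sensing distortion and Type II exponent, away from the threshold exponent. The optimal code first builds a key, and then sends tags while extending the key at least as fast as it sends them.

We have not determined the rate at the single point $E=G(D)>0$. Nor have we determined the tradeoff under a per-symbol constraint when $E>0$, where distortion cannot be moved freely between the two phases. A prescribed positive Type I exponent and continuous alphabets are also outside the scope of our results.

\end{document}
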